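# Four signals force the Markov property: uniform variable selection via the nonnegative adaptive elastic-net

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The nonnegative adaptive elastic-net weights each covariate by the reciprocal of its absolute marginal regression coefficient. We ask on which correlation structures it can select every nonnegative signal. Every positively correlated Gauss–Markov chain has this property, and we prove a converse. Consider a positively correlated family that extends in two remote directions, in which each covariate has a partner with correlation at least $\rho_0>1/2$. If all signals with at most four nonzero coefficients can be selected, even with oracle tuning, then the correlations agree with those of a Markov chain up to the factor $\rho_0^3(2\rho_0-1)$. The numbers four and $1/2$ are best possible. Consequently, among continuous, strictly positive definite stationary correlation functions that vanish at infinity, only $r^{|h|}$ on the line permits selection of every nonnegative signal. We also give an exact matrix criterion for positively correlated designs with nonnegative partial correlations.

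**KEYWORDS** Nonnegative estimation; adaptive elastic-net; marginal weights; irrepresentable condition; Markov property; collinearity

## 1. Introduction

Suppose that the data follow the linear model

$$\mathbf y=\mathbf X\beta^*+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2\mathbf I),\quad \sigma>0, \tag{1}$$

where $\mathbf X=(\mathbf x_1,\dots,\mathbf x_p)$ has $n$ rows and the signal $\beta^*\neq0$ is nonnegative. The goal is to recover its support $S$.

The lasso (Tibshirani 1996) recovers $S$ essentially only under an irrepresentable condition. That condition involves the unknown signal, so it is useful to know the designs on which it holds for all signals. Zhao and Yu (2006) gave several, including the AR(1) correlation $r^{|i-k|}$. For the nonnegative lasso (Wu, Yang, and Liu 2014) the class is large. A theorem of Alfonsi, Schied, and Slynko (2012) implies that it contains every positive, decreasing, strictly convex correlation function on the line.

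Adaptive weights (Zou 2006) and a ridge term (Zou and Hastie 2005) were introduced to improve on the lasso. Huang, Ma, and Zhang (2008) took the weights from marginal regression. They assumed partial orthogonality, that is, weak correlation between relevant and irrelevant covariates. Li, Yang, and Yang (2019) studied the nonnegative adaptive elastic-net with these weights under the same assumption. The recovery theorem for the closely related uniLasso (Chatterjee, Hastie, and Tibshirani 2025) likewise requires the irrelevant covariates to have small marginal coefficients.

However, Li, Yang, and Yang also observed good performance in their Examples 7 and 8, two AR(1) designs without partial orthogonality. Is this evidence of general robustness, or is AR(1) special? We therefore ask on which correlation structures their estimator can select every nonnegative signal. We are not aware of earlier work on this question.

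Our answer has three parts. First, the method succeeds on every positively correlated Markov chain. Second, for collinear families with two remote directions, success on all signals with at most four nonzero coefficients forces a nearly Markov structure, whatever ridge parameter is used. This yields an exact characterization of the exponential correlation function. Third, for positively correlated designs with nonnegative partial correlations, the question is decided by the signs of one matrix.

Sec. 2 formulates the problem and Sec. 3 states the main results. Sec. 4 gives the matrix criterion, Sec. 5 contains examples, and Sec. 6 concludes. Proofs are collected in the Appendix.

## 2. Methodology

Put $\hat g=\mathbf X^T\mathbf y/n$ and $\hat w_j=1/|\hat g_j|$. The estimator of Li, Yang, and Yang (2019) is

$$\hat\beta=\Big(1+\frac{\lambda_2}{n}\Big)\arg\min_{\beta\succeq0}\Big\{\|\mathbf y-\mathbf X\beta\|_2^2+\lambda_2\|\beta\|_2^2+\lambda_1\sum_j\hat w_j\beta_j\Big\}, \tag{2}$$

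where $\succeq$ and $\succ$ are read entrywise. Its support is denoted by $\hat S$.

A *correlation structure* is a symmetric array $C=(C_{ik})_{i,k\in V}$ with unit diagonal whose finite principal submatrices are positive definite. The index set $V$ may be infinite. A *design from $C$* consists of a finite set $T\subset V$ and a sequence of deterministic matrices $\mathbf X$ with columns indexed by $T$, such that $\hat C=\mathbf X^T\mathbf X/n\to C_{TT}$. The set $T$ and the signal do not depend on $n$, except in Theorem 5.

**Definition 1.** Let $\pi_n=P(\hat S=S\text{ for some }\lambda_1,\lambda_2\ge0)$. A signal is *selectable* if $\pi_n\to1$, and *blocked* if $\limsup\pi_n\le1/2$.

**Definition 2.** The structure $C$ is *$q$-universal* if every nonnegative signal with $|S|\le q$ is selectable on every design from $C$. It is *universal* if this holds for all $q$.

Suppose that $C$ has nonnegative entries. For $j\in T\setminus S$, write

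$$g=C_{TT}\beta^*,\qquad a=C_{SS}^{-1}C_{Sj},\qquad \Phi_j=g_j\sum_{i\in S}\frac{a_i}{g_i}. \tag{3}$$

The inequality $\Phi_j<1$ is the strict, vanishing-ridge form of the irrepresentable condition of Li, Yang, and Yang. Our negative results cover every tuning rule allowed by Definition 1, unless a restriction is stated. Our positive results for fixed designs hold for any deterministic tuning with

$$\lambda_1/\sqrt n\to\infty,\qquad\lambda_1/n\to0,\qquad\lambda_2/\lambda_1\to0. \tag{4}$$

**Theorem 1.** *(a) A structure with nonnegative entries is 2-universal if and only if*

$$C_{ik}\ge C_{ij}C_{jk}\quad\text{for all }i,j,k. \tag{5}$$

*(b) Every Markov structure $C_{ik}=e^{-|t_i-t_k|}$, with distinct real $t_i$, is universal.*

**Remark 1.** Inequality (5) is the path product condition of Johnson and Smith (1999). For positive $C$, it says that $d_{ik}=-\log C_{ik}$ is a metric. The Markov structures are those for which this metric embeds isometrically in the line.

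## 3. Statistical theory

The converse to Theorem 1(b) uses two conditions.

**(C1)** All entries of $C$ are positive, and there is $\rho_0>1/2$ such that every $i$ has a partner $j\ne i$ with $C_{ij}\ge\rho_0$.

**(C2)** There are an index $o$ and a sequence of pairs $(u,v)$ along which $d_{uv}-|d_{ou}-d_{ov}|\to\infty$.

Condition (C1) expresses collinearity. Condition (C2) says that the family extends in two remote directions. It holds for every positive stationary correlation function that tends to zero, with $o=0$ and $v=-u$.

**Theorem 2.** *If $C$ is 4-universal and satisfies (C1) and (C2), there are real numbers $t_i$ such that*

$$\rho_0^3(2\rho_0-1)\,e^{-|t_i-t_k|}\le C_{ik}\le e^{-|t_i-t_k|}\quad\text{for all }i,k. \tag{6}$$

*If (C1) holds for every $\rho_0\in(1/2,1)$, then $C$ is exactly Markov, and hence universal.*

**Theorem 3.** *Let $C_{ik}=\rho(i-k)$ be a correlation structure on $V=\mathbb R^D$, where $\rho$ is continuous and $\limsup_{\|h\|\to\infty}\rho(h)<1$.*

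*(a) $C$ is universal if and only if $D=1$ and $\rho(h)=r^{|h|}$ for some $r\in(0,1)$. If $\inf\rho\le0$, in particular if $\rho$ vanishes at infinity, the same equivalence holds for 4-universality.*

*(b) Suppose that $\rho\ge0$ and $C$ is not of this form. Then there is a signal with all nonzero coefficients equal to one, on a design from $C$, such that for every positive sequence $\ell_n=o(\sqrt n)$,*

$$\limsup P(\hat S=S\text{ for some }\lambda_1\ge0,\ 0\le\lambda_2\le\ell_n)\le1/2.$$

**Remark 2.** Whenever we show that a structure is not $q$-universal, the proof gives a blocked signal with $|S|\le q$. The signals used in Theorems 2 and 3(a) have one dominant coefficient. Part (b) shows that equal coefficients also fail in the ridge regime of Li, Yang, and Yang, although it gives no bound on $|S|$.

**Corollary 1.** *Let $C_{ik}=\rho(i-k)\ge0$ be a 4-universal structure on $\mathbb Z$ with $\inf\rho=0$ and $\rho(1)>1/2$. Then, for some $r\in(0,1)$,*

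$$\rho(1)^4\{2\rho(1)-1\}\,r^{|h|}\le\rho(h)\le r^{|h|}\quad\text{for all }h.$$

Thus, under these assumptions, polynomial decay and finite-range dependence are both excluded.

To show that Theorem 2 is sharp, call $C$ *ultrametric* if $C_{ik}\ge\min(C_{ij},C_{jk})>0$ for all $i,j,k$. Such structures describe nested groups of covariates.

**Theorem 4.** *Let $q\ge3$. An ultrametric structure whose off-diagonal entries are at most $1/(q-2)$ is $q$-universal. Consequently, no positive factor is valid on the left of (6) if "4-universal" is replaced by "3-universal", or if $\rho_0=1/2$ is allowed.*

For Markov chains, the positive result extends to high dimensions without partial orthogonality.

**Theorem 5.** *Let the rows of $\mathbf X$ be independent $N(0,C)$ vectors of dimension $p_n\to\infty$, independent of $\varepsilon$. Suppose that $C_{ik}=\prod_{l=i}^{k-1}r_l$ for $i\le k$, with $0\le r_l\le r<1$. Let $|S|=q_n$ and $0<M_1\le\beta_i^*\le M_2$ on $S$, where $r,M_1,M_2,\sigma$ are fixed. If*

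$$\lambda_1/\sqrt{n\log p_n}\to\infty,\qquad \lambda_1\sqrt{q_n}/n\to0,\qquad\lambda_2/\lambda_1\to0, \tag{7}$$

*then $P(\hat S=S)\to1$. Moreover, the nonnegative least squares refit $\bar\beta$ on $\hat S$ satisfies*

$$\sqrt n\,\alpha^T\hat C_{SS}^{1/2}(\bar\beta_S-\beta_S^*)\to_dN(0,\sigma^2)$$

*for any deterministic unit vectors $\alpha$.*

**Remark 3.** Tuning that satisfies (7) exists whenever $q_n\log p_n=o(n)$. The marginal coefficients of irrelevant covariates need not be small. The proof uses the primal–dual witness method of Wainwright (2009), together with an exact formula for $1-\Phi_j$.

## 4. Verification algorithm

Universality concerns exponentially many supports and a continuum of coefficients. When the partial correlations are nonnegative, it can nevertheless be checked directly. Let $H$ be the matrix with entries $1/C_{ik}$.

**Theorem 6.** *Let $V$ be finite. Suppose that $C$ has positive entries and $C^{-1}$ has nonpositive off-diagonal entries.*

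*(a) A signal is selectable if every $\Phi_j<1$, and blocked if some $\Phi_j>1$.*

*(b) $C$ is $q$-universal if and only if*

$$\sum_{i\in S}\frac{a_i}{C_{im}}\le\frac1{C_{jm}} \tag{8}$$

*whenever $|S|\le q$, $m\in S$ and $j\notin S$. In that case $\Phi_j<1$ for all signals with $|S|\le q$.*

*(c) $C$ is universal if and only if all off-diagonal entries of $C^{-1}H$ are nonnegative.*

The test in (c) costs $O(p^3)$ arithmetic operations. A negative entry in position $(j,m)$ also identifies a blocked signal: take $\beta_j^*=0$, $\beta_m^*=1$, and the other coefficients small and positive.

For example, equicorrelation $c\in(0,1)$ gives

$$C^{-1}H=-\frac1c\,\mathbf I+\frac{1+1/c}{1+(p-1)c}\,\mathbf 1\mathbf 1^T,$$

so this structure is universal. In a block-diagonal structure, $\Phi_j$ depends only on the block containing $j$. Hence any structure with uncorrelated blocks, each Markov or positively equicorrelated, is universal.

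## 5. Examples

### 5.1. Example 1

After standardization, all eight population designs in Sec. 5.2 of Li, Yang, and Yang (2019) have the block form just described. Their Examples 7 and 8 were presented as violations of the irrepresentable condition. In fact, there $S=\{1,\dots,15\}$ and $\Phi_j=r^{2(j-15)}<1$. By Theorem 1(b), no other nonnegative signal would have produced an asymptotic failure on those designs.

### 5.2. Example 2

Let $\rho(h)=(r_1^{|h|}+r_2^{|h|})/2$ on $\mathbb R$, with $0<r_1<r_2<1$. By Theorem 3(a), some signal with at most four nonzero coefficients is blocked.

Alfonsi, Schied, and Slynko (2012) proved that $C_{TT}^{-1}\mathbf 1\succ0$ for all finite $T$ when $\rho$ is positive, decreasing and strictly convex on $[0,\infty)$. For $T=S\cup\{j\}$ this gives $\sum_i a_i<1$, the irrepresentable condition of the nonnegative lasso. The unweighted method therefore selects every nonnegative signal in this example.

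### 5.3. Example 3

Take 31 assets. Sixteen form a sector with mutual correlation $0.9$, and all other correlations are $0.1$. Let $\beta_j^*=0$ for one sector member, and let the other 30 coefficients equal one.

For the fifteen relevant sector members, $a_i=67/1013$ and $g_i=15.1$. For the fifteen other assets, $a_i=1/3039$ and $g_i=3.9$. Since $g_j=15$,

$$\sum_i a_i=\frac{1010}{1013}<1,\qquad \Phi_j=\frac{15}{1013}\Big(\frac{1005}{15.1}+\frac5{3.9}\Big)>1.004.$$

The structure is ultrametric, so Theorem 6 applies (see the proof of Theorem 4). This equally weighted portfolio is blocked, although the nonnegative lasso selects it consistently. If the common correlation $0.1$ is replaced by zero, the structure becomes universal.

## 6. Concluding remarks

For marginal weights, AR(1) is an exceptional design. Among the stationary structures of Theorem 3, it is the only one on which every nonnegative signal can be selected. Simulations with autoregressive or equicorrelated blocks therefore cannot reveal the asymptotic failures found here.

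Our negative results concern exact selection and do not address prediction. We have not characterized universal finite designs that have negative partial correlations. We also do not know whether three signals suffice in Theorem 3(a), since the examples of Theorem 4 are not stationary on $\mathbb R^D$.

## Appendix: Proofs of theorems

Put $\lambda=\lambda_1/(2n)$, $\theta=\lambda_2/(n+\lambda_2)$ and $\hat a=\hat C_{SS}^{-1}\hat C_{Sj}$. For a fixed design and large $n$, the KKT conditions show that $\hat S=S$, with $\hat\beta_S=b$, exactly when

$$\{(1-\theta)\hat C_{SS}+\theta\mathbf I\}b=\hat g_S-\lambda\hat w_S,\qquad b\succ0, \tag{A.1}$$

$$\lambda(\hat a^T\hat w_S-\hat w_j)+\theta\hat a^Tb+\xi_j\le0,\qquad j\in T\setminus S. \tag{A.2}$$

Here $\xi_j=(\mathbf x_j-\mathbf X_S\hat a)^T\varepsilon/n$, and $\sqrt n\,\xi_j$ has a nondegenerate centered normal limit. With $w_i=1/g_i$, the population version of (A.1) is

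$$\{(1-\theta)C_{SS}+\theta\mathbf I\}b=g_S-\lambda w_S,\qquad b\succeq0,\ \lambda\ge0,\ 0\le\theta\le1. \tag{A.3}$$

**Lemma 1.** *Let $C_{TT}$ have nonnegative entries.*

*(i) If every $\Phi_j<1$, then $P(\hat S=S)\to1$ under (4).*

*(ii) Suppose that $\Phi_j>1$ and every solution of (A.3) has $a^Tb\ge0$, strictly when $\lambda=0$. Then the signal is blocked.*

*(iii) If $\Phi_j>1$, the probability bound of Theorem 3(b) holds.*

*Proof.* (i) Under (4), the solution of the equation in (A.1) tends to $\beta_S^*\succ0$. The left side of (A.2), multiplied by $|\hat g_j|/\lambda$, tends in probability to $\Phi_j-1<0$.

(ii) Multiplying (A.1) by $b^T$ gives $\lambda\le\max_{i\in S}\hat g_i^2$. Its solutions $(\lambda,\theta,b)$ are therefore uniformly bounded when $(\hat C,\hat g)$ is near $(C_{TT},g)$.

In a sufficiently small such neighborhood, the first two terms of (A.2) have a nonnegative sum for every solution of (A.1). Otherwise, take a sequence of counterexamples converging to a solution of (A.3). If its limiting $\lambda$ is positive, the sum has a positive limit. If that $\lambda$ is zero, both $\hat a^T\hat w_S-\hat w_j$ and $\hat a^Tb$ are eventually positive. Either case is a contradiction. Hence $\pi_n\le P(\xi_j\le0)+o(1)$.

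(iii) With probability tending to one, the first term of (A.2) is nonnegative for all $\lambda$. The second is uniformly $o_p(n^{-1/2})$, because $b$ is bounded and $\theta\le\ell_n/n$. The normal limit of $\sqrt n\,\xi_j$ gives the bound. ∎

We next rewrite (8). Let $C$ be positive and satisfy (5). Fix $m\in S$ and put $R=S\setminus\{m\}$. For $i,k\ne m$, define $G_{ik}=C_{ik}-C_{im}C_{mk}\ge0$ and

$$Q^m_{ik}=\frac{G_{ik}}{2C_{km}\sinh d_{im}}=\frac{e^{d_{km}-d_{ik}}-e^{-d_{im}}}{2\sinh d_{im}}. \tag{A.4}$$

Then $0\le Q^m_{ik}\le1$ and $Q^m_{ii}=1$. Since $G_{RR}$ is positive definite, $Q^m_{RR}z^m=\mathbf 1$ has a unique solution.

We have $a_m=C_{jm}-\sum_{i\in R}a_iC_{im}$ and $G_{RR}a_R=G_{Rj}$. The first identity turns (8) into $\sum_{i\in R}a_i\sinh d_{im}\le\sinh d_{jm}$. By the second, this is equivalent to

$$\sum_{k\in R}Q^m_{jk}z^m_k\le1. \tag{A.5}$$

We shall exchange the roles of $m$ and $j$. With $s=d_{jm}$, formula (A.4) gives

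$$\frac2{1+e^s}\le Q^m_{jk}+Q^j_{mk}=\frac{\cosh(d_{km}-d_{kj})-e^{-s}}{\sinh s}\le1. \tag{A.6}$$

**Lemma 2.** *Let $C$ be positive, $q$-universal, and satisfy (5). If $|S|\le q$ and $a_m>\sum_{i\in R}\max(-a_i,0)$, then (A.5) holds.*

*Proof.* Take $\beta_m^*=1$ and $\beta_i^*=\eta$ for $i\in R$. We claim that, for small $\eta>0$, every solution of (A.3) has $b_m=\max_k b_k$.

Suppose instead that $b_i=\max_kb_k>b_m$ along a sequence $\eta\to0$. Subtracting $C_{im}$ times row $m$ of (A.3) from row $i$ gives

$$(1-\theta)\sum_{k\in R}G_{ik}b_k+\theta(b_i-C_{im}b_m)+\lambda(w_i-C_{im}w_m)=\eta\sum_{k\in R}G_{ik}.$$

The first two terms sum to at least $(1-C_{im})b_i$. Also $w_i-C_{im}w_m\to1/C_{im}-C_{im}>0$. Thus $b\to0$ and $\lambda\to0$. This contradicts row $m$, since $g_m\to1$.

The claim implies $a^Tb>0$ unless $b=0$, and $b=0$ is impossible when $\lambda=0$. Lemma 1(ii) therefore forces $\Phi_j\le1$. Letting $\eta\to0$ gives (8). ∎

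**Proof of Theorem 1.** Note that $g_j=a^Tg_S$. If $a$ is supported on a single index $i$, then $\Phi_j=C_{ij}^2<1$. If it is supported on $\{i,k\}$, put $c=C_{ik}$. Then

$$a_i=\frac{C_{ij}-cC_{jk}}{1-c^2},\qquad a_k=\frac{C_{jk}-cC_{ij}}{1-c^2}.$$

For $c>0$, expanding $\Phi_j=(a_ig_i+a_kg_k)(a_i/g_i+a_k/g_k)$ gives

$$\Phi_j=\frac{C_{ij}C_{jk}}c-\frac{a_ia_k(g_i-cg_k)(g_k-cg_i)}{c\,g_ig_k}. \tag{A.7}$$

(a) Let $S=\{i,k\}$, so that $g_i-cg_k=(1-c^2)\beta_i^*$ and symmetrically for $k$. Under (5), $a\succeq0$. If both entries are positive, then $c\ge C_{ij}C_{jk}>0$, and (A.7) gives $\Phi_j<1$. Lemma 1(i) proves sufficiency.

If $c<C_{ij}C_{jk}$, then $a\succ0$. As $\beta_k^*/\beta_i^*\to0$, $\Phi_j$ tends to $C_{ij}C_{jk}/c>1$, or to infinity if $c=0$. Lemma 1(ii) gives a blocked signal.

(b) By the Markov property, $a$ is supported on the nearest members of $S$ to the left and right of $j$. It remains to treat the case where both exist; call them $i$ and $k$. Put

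$$L_-=\sum_{t_l\le t_i}\beta_l^*C_{li},\qquad L_+=\sum_{t_l\ge t_k}\beta_l^*C_{lk}.$$

Then $c=C_{ij}C_{jk}$, $g_i=L_-+cL_+$ and $g_k=L_++cL_-$. Substitution in (A.7) yields

$$1-\Phi_j=(1-C_{ij}^2)(1-C_{jk}^2)\frac{L_-L_+}{g_ig_k}>0. \tag{A.8}$$

Lemma 1(i) completes the proof. ∎

**Proof of Theorem 2.** By Theorem 1, $d$ is a metric. Condition (C2) then implies that $d_{ou}$, $d_{ov}$ and $d_{uv}$ tend to infinity. We use the classical Busemann construction. Taking limits in $(u,v)$ along a fixed free ultrafilter, define

$$f_i=\lim(d_{ou}-d_{iu}),\qquad f_i'=\lim(d_{ov}-d_{iv}),$$

and put $t=(f-f')/2$ and $\phi=(f+f')/2$. Both $f$ and $f'$ are 1-Lipschitz. Hence $|t_i-t_k|\le d_{ik}$, which is the upper bound in (6).

Fix $i\ne m$. By (A.4) and (C2), the entries $Q^m_{ui}$, $Q^m_{vi}$, $Q^m_{uv}$ and $Q^m_{vu}$ tend to zero. Moreover,

$$1-Q^m_{iu}-Q^m_{iv}\to Z(i,m):=\frac{\cosh d_{im}-e^{\phi_i-\phi_m}\cosh(t_i-t_m)}{\sinh d_{im}}. \tag{A.9}$$

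First apply Lemma 2 with $S=\{m,u,v\}$ and irrelevant covariate $i$. Its hypothesis holds eventually, since $a\to(C_{im},0,0)$. As $z^m\to(1,1)$, we obtain $Z(i,m)\ge0$. In particular,

$$e^{\phi_i-\phi_m}\le\cosh d_{im}\quad\text{for all }i,m. \tag{A.10}$$

Put $\delta=-\log\rho_0<\log2$. Take two indices $l,m$, labeled so that $\phi_l\le\phi_m$. The lower bound in (6) is immediate if $d_{lm}\le2\delta$, so assume otherwise. Let $j$ be a partner of $m$, with $s=d_{jm}\le\delta$. Both $d_{lm}$ and $d_{lj}$ exceed $s$.

Now take $S=\{m,l,u,v\}$ and irrelevant covariate $j$. The entries $a_u,a_v$ tend to zero. The limit of $a_l$ is nonnegative by (5), and

$$a_m\to\frac{C_{jm}-C_{jl}C_{lm}}{1-C_{lm}^2}>0.$$

Lemma 2 therefore applies, and $z^m\to(Z(l,m),1,1)$. The same argument works with $m$ and $j$ exchanged. In the limit, (A.5) gives

$$Q^m_{jl}Z(l,m)\le Z(j,m),\qquad Q^j_{ml}Z(l,j)\le Z(m,j).$$

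By (A.9), the right sides sum to at most $2(\cosh s-1)/\sinh s=2\tanh(s/2)$. Adding the inequalities and using (A.6), we find

$$\min\{Z(l,m),Z(l,j)\}\le(1+e^s)\tanh(s/2)=e^s-1.$$

Define $\psi>0$ by $\tanh\psi=e^\delta-1$, and let $i\in\{m,j\}$ attain the minimum. From (A.9), (A.10) and $\phi_l\le\phi_m$,

$$\frac{\cosh(d_{li}-\psi)}{\cosh\psi}\le e^{\phi_l-\phi_i}\cosh(t_l-t_i)\le\cosh\delta\,\cosh(|t_l-t_m|+\delta).$$

Since $\cosh x\cosh x'\le\cosh(x+x')$ for $x,x'\ge0$, this gives $d_{li}\le|t_l-t_m|+2\delta+2\psi$. Therefore

$$d_{lm}\le|t_l-t_m|+3\delta+2\psi.$$

As $e^{-2\psi}=2\rho_0-1$, inequality (6) follows. The function $t$ does not depend on $\rho_0$, so letting $\rho_0\to1$ proves the last assertion. ∎

**Proof of Theorem 3.** (a) Sufficiency is Theorem 1(b). Conversely, suppose that $C$ is 4-universal. If $\rho$ has a zero, choose one, $h$, of least norm. The sites $0,h/2,h$ have nonnegative correlations and violate (5), contrary to Theorem 1(a). Thus $\rho>0$, and (5) holds throughout.

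Suppose that $\inf\rho=0$. Condition (C2) holds with $o=0$, $u=h/2$ and $v=-h/2$, where $\rho(h)\to0$. By continuity, (C1) holds for every $\rho_0\in(1/2,1)$. Theorem 2 gives $d_{ik}=|t_i-t_k|$. The map $t:\mathbb R^D\to\mathbb R$ is continuous and injective, so $D=1$ and $t$ is monotone. Hence $\rho(h+h')=\rho(h)\rho(h')$ for $h,h'\ge0$, and $\rho(h)=r^{|h|}$.

Now suppose that $\inf\rho>0$ and $C$ is universal. Fix a finite set $R$ and $m\notin R$, and let $j\to m$. Then $a_m\to1$ and $a_R\to0$, so Lemma 2 applies. It also applies with $m$ and $j$ exchanged, and $z^j\to z^m$. Adding the two inequalities (A.5) and using (A.6) gives, in the limit,

$$\sum_{k\in R}z^m_k\le2. \tag{A.11}$$

There are infinitely many sites whose mutual correlations lie in $[\inf\rho,\bar c]$ for some $\bar c<1$. Fix an integer $N>2/(1-\bar c)$. By Ramsey's theorem, we can choose $N+1$ of these sites with mutual correlations as nearly equal as we wish. Along a subsequence, these correlations tend to a common $c\in(0,\bar c]$. Call one site $m$ and the others $R$. The off-diagonal entries of $Q^m_{RR}$ tend to $c/(1+c)$, so

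$$\sum_{k\in R}z_k^m\to\frac{N(1+c)}{1+Nc}>2.$$

This contradicts (A.11).

(b) Suppose that $\Phi_j\le1$ for all signals and all $j$. The calculation in Theorem 1(a) gives (5), and hence $\rho>0$. Concentrating the signal at $m$ gives (8). The proofs of Theorem 2 and part (a) use universality only through these two inequalities, so $C$ would be exponential on the line. Thus some signal has $\Phi_j>1$. By continuity and scale invariance, we may take its coefficients to be integers.

For two unit coefficients at $i$ and $k$,

$$\Phi_j=\Big(\frac{C_{ij}+C_{jk}}{1+C_{ik}}\Big)^2.$$

If this ever exceeds one, Lemma 1(iii) finishes the proof. We may therefore assume that $1-C$ satisfies the triangle inequality.

Take an integer signal with $\Phi_j>1$ and $\beta_i^*\ge2$. Move one unit from $i$ to a new site $i'\to i$, and put $s=1-C_{ii'}$. Then $|C_{ki'}-C_{ki}|\le s$ for all $k$. With $e_i$ the $i$th unit vector, it follows that

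$$\gamma:=C_{SS}^{-1}C_{Si'}=e_i+O(s),\qquad 1-C_{i'S}\gamma=2s+O(s^2).$$

The new weights satisfy $w'_S\to w_S$ and $w'_{i'}-w'_i=O(s)$. For $S'=S\cup\{i'\}$, partitioned inversion gives

$$C_{jS'}C_{S'S'}^{-1}w'_{S'}=a^Tw'_S+\frac{(C_{ji'}-C_{jS}\gamma)(w'_{i'}-\gamma^Tw'_S)}{2s+O(s^2)}.$$

Both factors in the numerator are $O(s)$, so the right side tends to $a^Tw_S$. Also $g'_j\to g_j$. Thus $\Phi_j>1$ is preserved when $i'$ is close enough to $i$. After finitely many such moves, all nonzero coefficients equal one, and Lemma 1(iii) applies. ∎

**Proof of Corollary 1.** By (5), $d(h)=-\log\rho(h)$ is finite and subadditive. Condition (C2) holds with $o=0$, $u=\lceil h/2\rceil$ and $v=-\lfloor h/2\rfloor$, where $d(h)\to\infty$. Apply Theorem 2 with $\rho_0=\rho(1)$, and write the factor in (6) as $e^{-A}$. Let

$$\kappa=\lim_{h\to\infty}d(h)/h=\inf_{h\ge1}d(h)/h.$$

Fix $h\ge1$ with $d(h)>A+d(1)$. Each increment $t_{i+h}-t_i$ has absolute value at least $d(h)-A>d(1)$. It changes by at most $2d(1)$ when $i$ increases by one, so its sign is constant. Hence $d(Nh)\ge N\{d(h)-A\}$ for every $N$, which gives $d(h)\le\kappa h+A$.

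In all cases, $\kappa h\le d(h)\le\kappa h+A+d(1)$. Since $d$ is unbounded, $\kappa>0$. Take $r=e^{-\kappa}$. ∎

**Proof of Theorem 4.** We use the following result of Martínez, Michon, and San Martín (1994). Let $U$ be a finite symmetric nonnegative matrix with unit diagonal, off-diagonal entries less than one, and $U_{ik}\ge\min(U_{ij},U_{jk})$. Then $U$ is positive definite, and $U^{-1}$ has nonpositive off-diagonal entries and positive row sums.

Theorem 6(b), proved independently below, thus applies to every finite part of $C$. Fix $m$ and drop the superscript. We verify (A.5) by induction on $|R|\le q-1$, the empty case being trivial.

By partitioned inversion of $G_{RR}$, each $z_k$ is a positive multiple of the slack in (A.5) for the set $R\setminus\{k\}$ and irrelevant covariate $k$. Hence $z\succeq0$. Since $Q$ is nonnegative with unit diagonal, also $z\preceq\mathbf 1$.

Put $c=C_{jm}$ and $B=\{k\in R:C_{km}=c\}$. For $k\in R\setminus B$ and $i\in B\cup\{j\}$, ultrametricity gives $C_{ik}=\min(c,C_{km})$. Therefore

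$$Q_{ik}=Q_{jk}\le\frac c{1+c}\le\frac1{q-1}.$$

This proves (A.5) if $B$ is empty. Otherwise,

$$Q_{BB}z_B=\tau\mathbf 1,\qquad \tau=1-\sum_{k\in R\setminus B}Q_{jk}z_k\ge0.$$

On $B\cup\{j\}$, we have $Q_{ik}=(C_{ik}-c^2)/(1-c^2)$, a matrix of the type quoted above. The $j$th row sum of its inverse is positive, so $Q_{jB}Q_{BB}^{-1}\mathbf 1<1$. Thus $Q_{jB}z_B\le\tau$, which is (A.5).

For sharpness, let $V$ consist of the finitely supported sequences in $\{0,1,2\}^{\mathbb Z}$. Give two distinct sequences correlation $1/(1+2^h)$, where $h$ is the last position at which they differ. This structure is 3-universal and satisfies (C1) for every $\rho_0\in(1/2,1)$. The sequences supported on nonnegative positions form a 4-universal structure with partners of correlation $1/2$.

Both structures contain triples through the zero sequence with arbitrarily small common correlation $c$, so both satisfy (C2). If (6) held with a factor $K>0$, ordering such a triple by its $t$ values would give $c\le(c/K)^2$. This fails for small $c$. ∎

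**Proof of Theorem 5.** We have $g_i\ge M_1$ on $S$ and $0\le g_j\le M:=2M_2/(1-r)$ for all $j$. Each vector $a$ has at most two nonzero entries, both in $[0,1]$. Formula (A.8) extends by continuity to $r_l=0$. Together with the one-sided case, it gives

$$\max_{j\notin S}\Phi_j\le1-(1-r^2)^2M_1^2/M^2. \tag{A.12}$$

Condition (7) implies $q_n\log p_n=o(n)$. Each response has variance $O(q_n)$, so Bernstein's inequality yields

$$\|\hat g-g\|_\infty=O_p\big(\sqrt{q_n\log p_n/n}\big)=o_p(1).$$

The eigenvalues of $C_{SS}$ lie between $(1-r)/(1+r)$ and its reciprocal. Since $q_n=o(n)$, those of $\hat C_{SS}$ are bounded away from zero and infinity with probability tending to one.

Let $b$ solve the equation in (A.1). Then

$$\{(1-\theta)\hat C_{SS}+\theta\mathbf I\}(b-\beta_S^*)=\mathbf X_S^T\varepsilon/n-\lambda\hat w_S+\theta(\hat C_{SS}-\mathbf I)\beta_S^*.$$

It follows that $\|b-\beta_S^*\|_2=O_p\{\sqrt{q_n/n}+(\lambda+\theta)\sqrt{q_n}\}=o_p(1)$. In particular, $b\succ0$ with probability tending to one.

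The residual $\mathbf e=\mathbf y-(1-\theta)\mathbf X_Sb$ has norm $O_p(\sqrt n)$ and depends only on $(\mathbf X_S,\varepsilon)$. For $j\notin S$, the vector $\mathbf x_j-\mathbf X_Sa$ is independent of this pair and has independent centered normal entries of variance at most one. A conditional union bound gives, uniformly in $j\notin S$,

$$\mathbf x_j^T\mathbf e/n=a^T(\lambda\hat w_S+\theta b)+O_p\big(\sqrt{\log p_n/n}\big).$$

By (7), $\mathbf x_j^T\mathbf e/(n\lambda\hat w_j)=\Phi_j+o_p(1)$ uniformly. By (A.12), all inactive KKT inequalities are strict with probability tending to one. Since $\mathbf X_S$ has full column rank, the minimizer is then unique and $\hat S=S$.

Finally, ordinary least squares on $S$ has error $O_p(\sqrt{q_n/n})$. With probability tending to one it is positive and equals $\bar\beta_S$. Given $\mathbf X$, its standardized contrast is exactly $N(0,\sigma^2)$. ∎

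**Proof of Theorem 6.** A positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse (Berman and Plemmons 1994, Ch. 6). Put $\Omega=C^{-1}$ and $U=V\setminus S$. The identities

$$C_{US}C_{SS}^{-1}=-\Omega_{UU}^{-1}\Omega_{US},\qquad C_{SS}^{-1}=\Omega_{SS}-\Omega_{SU}\Omega_{UU}^{-1}\Omega_{US}$$

show that $a\succeq0$ and that $C_{SS}^{-1}$ has nonpositive off-diagonal entries. Also $a\ne0$, since $C$ is positive.

(a) When $\lambda=0$, the solution of (A.3) is $b=\{(1-\theta)\mathbf I+\theta C_{SS}^{-1}\}^{-1}\beta_S^*\succ0$. Both assertions now follow from Lemma 1.

(b) If (8) fails, a signal concentrated sufficiently at $m$ has $\Phi_j>1$ and is blocked. Conversely, the Cauchy–Schwarz inequality gives, for $i\in S$,

$$\frac{g_j^2}{g_i}\le\sum_{m\in S}\beta_m^*\frac{C_{jm}^2}{C_{im}}.$$

Multiplying by $a_i$, summing, and applying (8) yields $g_j\Phi_j\le g_j$. Equality would make $C_{Sj}$ proportional to $C_{Si}$ for any $i$ with $a_i>0$. But then $a$ is supported on $i$ and $\Phi_j=C_{ij}^2<1$. So $\Phi_j<1$ in all cases, and (a) applies.

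(c) For $m\in S$, the slacks in (8), indexed by $j\in U$, form the vector

$$H_{Um}-C_{US}C_{SS}^{-1}H_{Sm}=\Omega_{UU}^{-1}(\Omega H)_{Um}.$$

This vector is nonnegative if $\Omega H$ has nonnegative off-diagonal entries. Taking $U=\{j\}$ proves the converse. ∎
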